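# Which Theories Help Hybrid ASP? Lower Bounds and Dichotomies for Order-Free Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid ASP systems let a conflict-driven solver consult an external theory, and leave it to the modeler to exploit that theory. We establish limits that hold for all non-disjunctive encodings that use no order on the constants of an instance. Suppose the constraints of a theory are closed under a cyclic operation. Then every such encoding of 3-colorability with bounded arity needs resolution refutations of length $2^{\Omega(N)}$ on some $N$-vertex graphs, even if all theory conflicts are available as nogoods. Without the arity bound, program size plus refutation length is $2^{\Omega(N^{1/3})}$. The bounds need no complexity assumption and cover the theories of clingo[DL] and clingo[LP]. For finitely many relations on a finite domain the condition is exact: every other theory admits an encoding that is refuted by propagation and a single conflict. For linear inequalities over the integers, with variable bounds, the same dividing line runs between two and three variables per atom.

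## 1 Introduction

Answer Set Programming (ASP) separates the description of a problem from the search for its solutions. In practice, the description largely decides whether the search succeeds. Hybrid systems widen the modeler's choice further, since part of a problem can be handed to a solver for difference constraints, linear programs or some other theory.

Cabalar, Fandinno, Schaub and Wanko (2021) give ASP modulo theories (AMT) a uniform foundation. They treat a theory as an oracle for sets of theory atoms, and they propose to classify theories by general properties. Their properties determine what a hybrid program means. We ask which properties determine what the oracle is worth to the solver.

A lower bound for one encoding cannot answer this, since a better encoding may exist. A superpolynomial lower bound for all encodings of an NP problem would prove $\mathrm{P}\neq\mathrm{NP}$, because stratified programs express all of P on ordered instances (Immerman 1986). We therefore consider *order-free* encodings. These may use recursion, aggregates, numbers and auxiliary theory variables, and they may guess an order. They may not rely on a given order of the instance's constants.

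Our main result shows that one algebraic property of a theory, closure under a cyclic operation, forces exponential refutations for all such encodings of 3-colorability with bounded arity. The computational power of the oracle is not the deciding factor: the result covers Gaussian elimination modulo 2 and even an NP-complete theory. From it we obtain dichotomies for finite-domain theories, for fragments of clingcon's theory, and for the finite-domain constraint problems that clingo[DL] and clingo[LP] can refute efficiently.

## 2 Background

A *compositional theory* $\mathfrak T$ has variables, a domain $D$ and theory atoms (Cabalar et al. 2021). Each theory atom $s$ has a denotation $[\![s]\!]$, which is a set of valuations. A set of atoms is *satisfiable* if their denotations intersect.

As in clingo's syntax, we assume that $s$ has a finite set of *elements* $(\lambda,x)$, each a label and a variable. Whether $v\in[\![s]\!]$ is a *condition* on the multiset of pairs $(\lambda,v(x))$. The labels are the coefficients in a linear constraint and the argument positions in an atom $R(x_1,\dots,x_m)$.

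We use three theories of Cabalar et al.: linear constraints over the integers, $\mathfrak L$, and over the reals, $\mathfrak R$, both with the comparisons $\le,<,=,\ne,>,\ge$, and integer difference constraints, $\mathfrak D$.

Programs are ground and may be infinite. A *body* $B$ assigns a weight $w_B(\ell)\in\mathbb N$ to each literal $\ell$ over regular and theory atoms, and has a bound $\theta_B\in\mathbb N$. It holds if the true literals have total weight at least $\theta_B$. Conjunctions are a special case. A *rule* has the form $a\leftarrow B$ or $\bot\leftarrow B$, or is a choice rule $\{a\}\leftarrow B$.

Some regular atoms are *input atoms*, and an *instance* is a set of these. A set $\mathcal E$ of theory atoms is *external* and is closed under a complement $s\mapsto\hat s$. The other theory atoms are *founded*. An atom is *internal* if it is neither an input atom nor external.

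A set $X$ of atoms is a *stable model* of program $P$ on instance $I$ if

1. the input atoms in $X$ are those in $I$;
2. $X$ contains exactly one of $s$ and $\hat s$ for each $s\in\mathcal E$;
3. $X$ satisfies all rules other than choice rules;
4. the theory atoms in $X$ form a satisfiable set; and
5. $X$ can be ranked by natural numbers so that each internal $a\in X$ heads a rule whose body reaches its bound using only true negative literals and atoms of $X$ of smaller rank.

For normal rules and consistent theories, this is the semantics of Cabalar et al. (2021), in the simplified form of Cabalar et al. (2025, Theorem 3).

For illustration, the following clingo[DL] program, with $i,j$ ranging over the vertices, has a stable model iff the input graph is 3-colorable:

$$
\begin{aligned}
x_i-x_j\le 2&\leftarrow\\
\{\mathit{before}(i,j)\}&\leftarrow\\
x_i-x_j\le -1&\leftarrow \mathit{before}(i,j)\\
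\bot&\leftarrow \mathit{edge}(i,j),\ \neg\mathit{before}(i,j),\ \neg\mathit{before}(j,i)
\end{aligned}\tag{1}
$$

Next, we describe solving in terms of nogoods (Gebser et al. 2012; Robere et al. 2018). A *nogood* is a set of literals over atoms and bodies that must not all hold. We write $\bar\ell$ for the literal opposite to $\ell$. The *initial nogoods* of $P$ on $I$ are:

- **(N1)** $\{\neg a\}$ for $a\in I$, and $\{a\}$ for every other input atom.
- **(N2)** $\{s,\hat s\}$ and $\{\neg s,\neg\hat s\}$ for $s\in\mathcal E$.
- **(N3)** $\{B,\neg a\}$ for each rule $a\leftarrow B$, and $\{B\}$ for each rule $\bot\leftarrow B$.
- **(N4)** $\{\neg B\}\cup L$ if the literals in $L$ have weight at least $\theta_B$, and $\{B\}\cup\{\bar\ell\mid\ell\in L\}$ if the literals outside $L$ have weight below $\theta_B$.
- **(N5)** Every *loop nogood* $\Delta$ for a set $U$ of internal atoms. Such a $\Delta$ contains an atom of $U$. Moreover, for each rule with head in $U$ and body $B$, either $\neg B\in\Delta$, or the literals $\ell\notin U$ with $\bar\ell\notin\Delta$ have weight below $\theta_B$.
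- **(N6)** Every finite unsatisfiable set of theory atoms.

In (1), the nogoods of kind (N6) are the sets of atoms that contain a negative cycle.

The *settled* literals form the least set $S$ such that $\bar\ell\in S$ whenever $\ell$ belongs to an initial nogood $\Delta$ with $\Delta\setminus\{\ell\}\subseteq S$. They account for the grounder's simplifications and for propagation before the first choice, which we grant for free.

A *refutation* is a finite sequence of nogoods ending in $\emptyset$. Each member is either an initial nogood with some settled literals removed, or a resolvent $(\Delta_1\setminus\{\ell\})\cup(\Delta_2\setminus\{\bar\ell\})$ of two earlier members. The least length of a refutation bounds the running time of any solver that learns from (N1)–(N6) by resolution, whatever its heuristics and restarts.

Finally, we fix the problems to be encoded. A *template* $\Gamma$ is a finite set $C$ with finitely many relations. An instance over the constants $[N]=\{1,\dots,N\}$ is a set of atoms $R(i_1,\dots,i_m)$. It is *solvable* if some map $[N]\to C$ makes all of them true. Thus 3-colorability has the template $K_3=([3],\ne)$. A template has *bounded width* if a Datalog program defines its unsolvable instances.

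For a finite set $A$, an $A$-ary *polymorphism* is a map $h:C^A\to C$ such that $R(h(\psi_1),\dots,h(\psi_m))$ holds whenever $R(\psi_1,\dots,\psi_m)$ holds pointwise. Its *minor* along $\kappa:A\to A'$ is $\psi\mapsto h(\psi\circ\kappa)$. We say that $\Gamma$ *counts modulo* a prime $p$ if each polymorphism $h$ can be given weights $\mu_h:A\to\mathbb Z_p$ of sum 1, so that the weights of a minor are obtained by summing over the fibers of $\kappa$.

We rely on the following known facts.

- **(F1)** $K_3$ counts modulo every prime, because each of its polymorphisms depends on exactly one coordinate (Greenwell and Lovász 1974). The template $\mathrm{LIN}_p$ of three-variable linear equations over $\mathbb Z_p$ counts modulo $p$, because its polymorphisms are the affine combinations.
- **(F2)** A template without bounded width counts modulo some prime (Barto and Kozik 2014; for this form see Barto et al. 2017, and Barto et al. 2018, Theorem 1.3).
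- **(F3)** If a template has no cyclic polymorphism of arity at least 2, then one can select a coordinate of each polymorphism, compatibly with minors (Barto and Kozik 2012; Barto et al. 2018, Theorem 1.4).

Here an operation $f$ is *cyclic* if $f(d_1,d_2,\dots,d_p)=f(d_2,\dots,d_p,d_1)$ for all arguments.

## 3 Proof Complexity of Answer Set Programming Modulo Theory

### 3.1 Cyclic theories

Let $p$ be a prime. A theory is *$p$-cyclic* if there is a cyclic operation $f:D^p\to D$ such that every denotation is closed under applying $f$ pointwise to $p$ valuations.

**Proposition 1.** *The following theories are $p$-cyclic:*

1. *$\mathfrak D$, for every $p$;*
2. *every theory over the reals with convex denotations, for every $p$;*
3. *linear integer inequalities with at most two variables each, for $p=3$;*
4. *linear equations modulo $m$, for every $p$ not dividing $m$;*
5. *every union of $p$-cyclic theories with disjoint variables.*

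Item 2 covers $\mathfrak R$ except for its atoms with $\ne$, which we treat separately.

### 3.2 Order-free encodings

A program $P$ over the constants $[N]$ is *order-free* if the permutations of $[N]$ act on its atoms and variables so that

- input atoms are mapped by renaming their constants;
- a theory atom is mapped to one with the same condition and with the variables in its elements renamed; and
- $P$, $\mathcal E$ and the complement are preserved.

It has *arity* $k$ if, for each atom, variable and body, there are at most $k$ constants such that every even permutation fixing them fixes that object. Asking this only of even permutations makes the requirement weaker.

Program (1) is order-free and has arity 2. More generally, take a non-ground encoding that only tests the constants of an instance for equality and puts boundedly many of them into each term. Its full instantiation is order-free and has bounded arity. Numbers are not permuted, so counting and arithmetic on counts are unrestricted.

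We place no bound on the size of $P$. In particular, $\mathcal E$ may contain all theory atoms of arity $k$. This accounts for solvers that create such atoms during search.

An *encoding* of $\Gamma$ gives, for each $N$, a program that has a stable model exactly on the solvable instances over $[N]$. It has *bounded arity* if one $k$ serves for all $N$.

### 3.3 Lower bounds for all order-free encodings

**Theorem 1 (Main Result).** *Let $\Gamma$ count modulo $p$. There is $\varepsilon>0$ such that, for all $N$ and $k\ge1$ with $k^3\le\varepsilon N$, some unsolvable instance $I$ over $[N]$ has the following property.*

*Let $\mathfrak T$ be $p$-cyclic or equal to $\mathfrak R$. Let $P$ be an order-free program modulo $\mathfrak T$ of arity $k$ that has a stable model on every solvable instance over $[N]$. Then every refutation of $P$ on $I$ has length at least $2^{\varepsilon N/k^2}$.*

The instance depends on neither the program nor the theory. It looks locally like a solvable instance, and we answer the solver's questions from a stable model of the latter. The main obstacle is that one theory nogood may involve the whole instance. The cyclic operation lets us assemble the local answers into a single valuation, so the oracle cannot reject them.

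Since $k$ may grow with $N$, the arity assumption can be removed.

**Corollary 1.** *Let $\Gamma$ and $\mathfrak T$ be as in Theorem 1. For every large $N$ there is an unsolvable instance over $[N]$ on which every order-free encoding has $2^{\Omega(N^{1/3})}$ atoms, variables and bodies in total, or has only refutations of length $2^{\Omega(N^{1/3})}$.*

To state the dichotomies, we name two extremes.

- $\Gamma$ is *immediate* modulo $\mathfrak T$ if some order-free encoding of bounded arity and polynomial size has a refutation of length one on every unsolvable instance.
- $\Gamma$ is *exponential* modulo $\mathfrak T$ if every order-free encoding of bounded arity needs refutations of length $2^{\Omega(N)}$ in the worst case.

**Theorem 2.** *Let $\mathfrak T$ consist of all atoms $R(x_1,\dots,x_m)$ for finitely many relations $R$ on a finite domain. If $\mathfrak T$ is $p$-cyclic for some prime $p$, then 3-colorability is exponential modulo $\mathfrak T$. Otherwise it is immediate.*

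So there is no intermediate case in which search and oracle jointly refute all non-3-colorable graphs in subexponential length, although one oracle call cannot.

## 4 Answer Set Solving modulo Linear Constraints

We now turn to the systems studied by Cabalar et al. (2021), beginning with clingo[DL] and clingo[LP].

**Theorem 3.** *Let $\mathfrak T$ be $\mathfrak D$ or $\mathfrak R$. A template is immediate modulo $\mathfrak T$ if it has bounded width, and exponential otherwise.*

Hence, among finite-domain constraint problems, order-free encodings for these systems efficiently refute only what Datalog already does. For example, no order-free addition of redundant rules, counters or linear relaxations of bounded arity repairs program (1).

Over the integers, the answer depends on the atoms that are allowed. Let $\mathcal K$ be a set of vectors of non-zero integers that contains $(1)$, so that variables can be bounded. Let $\mathfrak L_{\mathcal K}$ consist of the integer inequalities with coefficient vector in $\mathcal K$, any integer right-hand side, and a comparison among $\le,<,>,\ge$.

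**Theorem 4.** *If all vectors in $\mathcal K$ have length at most two, then 3-colorability is exponential modulo $\mathfrak L_{\mathcal K}$. Otherwise it is immediate.*

The first case includes a theory whose satisfiability problem is NP-complete (Lagarias 1985).

The second case presumes a complete oracle for the integers. The system clingcon instead branches on atoms $x\le c$ and propagates bounds through single inequalities (Banbara et al. 2017). Write all inequalities in non-strict form, with $t\ge c+1$ as the complement of $t\le c$. The nogoods obtained by propagating bounds are then unsatisfiable already over the reals. Every stable model over the integers is also one over the reals. So Proposition 1(2) and Theorem 1 apply, and the lower bounds of Theorem 3 also hold for this way of solving integer inequalities.

Finally, we can separate theories from one another.

**Corollary 2.** *$\mathrm{LIN}_p$ is immediate modulo $\mathfrak L$, and exponential modulo $\mathfrak D$ and modulo $\mathfrak R$. With the theory of linear equations modulo $m$, it is immediate if $p$ divides $m$ and exponential otherwise.*

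In particular, a parity propagator gives an exponential advantage that no order-free encoding of bounded arity recovers in clingo, clingo[DL] or clingo[LP].

## 5 Discussion

The closest work we know is that of Atserias, Dawar and Ochremiak (2021), who prove exponential lower bounds for symmetric linear programs. In our terms, they consider one call to a linear oracle and no search. Grädel et al. (2019) obtain bounds that are independent of the encoding, for proof systems of bounded width or degree. Atserias and Ochremiak (2019) bound proof length for templates without bounded width, for local encodings and without a theory. Theorem 1 combines arbitrary order-free encodings, resolution of unrestricted width, and a theory oracle.

Several ingredients of the proof are borrowed:

- The instances follow Urquhart (1987) and Cai, Fürer and Immerman (1992).
- Keeping one vertex out of many copies is a form of relativization (Dantchev and Riis 2003).
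- Proposition 5 adapts the switching lemma of Håstad (1986), with the counting proof of Razborov (1995). We apply it in the manner of Segerlind et al. (2004).
- Lemma 1 is modeled on the bijective game of Hella (1996).
- Kátay, Tóth and Vidnyánszky (2023) use cyclic polymorphisms to make solutions invariant, in work on the axiom of choice.

The new step is Proposition 3, which shows that the answers given to the solver survive all theory nogoods, along with loop and weight nogoods.

The bounds do not cover disjunctive rules, symmetry breaking, or preprocessing that introduces auxiliary atoms along an order of the constants. Two questions remain open. One is whether 3-colorability is exponential modulo linear equations over the integers, which have no cyclic operation. The other is to classify, for a fixed $p$, the finite-domain theories modulo which $\mathrm{LIN}_p$ is exponential.

## Appendix A. Proofs of results

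### A.1 Proofs of Proposition 1, Theorems 2–4 and the corollaries

*Proof of Proposition 1.* For item 1 take the minimum, and for item 2 the arithmetic mean.

For item 3 take the median. Among three solutions $(x_i,y_i)$ of $ax+by\le c$, two satisfy $ax_i\ge a\,\mathrm{med}(x)$ and two satisfy $by_i\ge b\,\mathrm{med}(y)$. One satisfies both, so the medians form a solution.

For item 4 take $p^{-1}(d_1+\dots+d_p)$. For item 5 use the product of the domains, let each atom read its own component, and apply the operations componentwise. ∎

*Proof of Corollary 1.* Let $k=\lfloor(\varepsilon N)^{1/3}\rfloor$. If the program has fewer than $2^k\le\binom Nk$ atoms, variables and bodies, then the stabilizer of each has index below $\binom Nk$. For $N>8$ and $k\le N/4$, such a subgroup contains all even permutations that fix some set of fewer than $k$ points (Dixon and Mortimer 1996, Theorem 5.2B). So the program has arity $k$, and Theorem 1 gives length at least $2^{\varepsilon N/k^2}\ge2^k$. ∎

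*Proof of Theorem 2.* The first claim follows from (F1) and Theorem 1.

For the second, note that a cyclic polymorphism of arity $m\ge2$ yields one of any prime arity dividing $m$, by repeating the list of arguments. So (F3) applies to the relations of $\mathfrak T$.

Let $A=\{(a,b)\in[3]^2\mid a\ne b\}$. For $i\ne j$ and $\psi\in D^A$, define the variable $\psi[i,j]$ as

- $x_d$, if $\psi$ is constant with value $d$;
- $x_{i,\varphi}$, if $\psi(a,b)=\varphi(a)$ for a non-constant $\varphi$;
- $x_{j,\varphi}$, if $\psi(a,b)=\varphi(b)$ for a non-constant $\varphi$;
- $x_{i,j,\psi}$, otherwise.

These cases exclude each other. The encoding consists of the rules $\bot\leftarrow\mathit{edge}(i,i)$ and, whenever $R(\psi_1,\dots,\psi_m)$ holds pointwise, the rules
$$R(\psi_1[i,j],\dots,\psi_m[i,j])\leftarrow\mathit{edge}(i,j)$$
with founded heads. It is order-free and has arity 2.

Given a coloring, evaluating each function at the colors of $i$ and $j$ satisfies all derived atoms. Conversely, let $v$ satisfy the derived atoms. Each edge $(i,j)$ gives a polymorphism $\psi\mapsto v(\psi[i,j])$. Its minors along the two projections depend only on $i$ and only on $j$, respectively. Their selected coordinates therefore define a proper coloring.

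On a loop-free unsolvable instance, the derived atoms are settled and form a nogood (N6). On an instance with a loop, a nogood (N3) is settled. ∎

*Proof of Theorem 3.* If $\Gamma$ has bounded width, add $\bot\leftarrow\mathit{goal}$ to a Datalog program that derives $\mathit{goal}$ exactly on the unsolvable instances. On these instances, the body of this constraint is settled. Otherwise apply (F2), Proposition 1 and Theorem 1. ∎

*Proof of Theorem 4.* The first claim follows from Proposition 1(3), (F1) and Theorem 1.

Now let a vector in $\mathcal K$ begin with $a,b,c$. Using bounds to fix variables to 0, and two inequalities for each equation, we can express $ax+by+cz=0$. Hence we can express that $b$ and $c$ divide $ax$. This confines $x$ to $m\mathbb Z$ for some $m\ge1$. For $x,x',x''\in m\mathbb Z$, we have $x+x'=x''$ iff there are integers $y,z$ with
$$ax+by=0,\qquad ax'+cz=0,\qquad ax''+by+cz=0.$$

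With auxiliary variables, we can thus state $x_{i,d}\in\{0,m\}$ and $x_{i,1}+x_{i,2}+x_{i,3}=m$ as facts, and derive $x_{i,d}+x_{j,d}\le m$ from $\mathit{edge}(i,j)$ for $d\in[3]$. The resulting founded atoms are settled, and they are satisfiable iff the graph is 3-colorable. ∎

*Proof of Corollary 2.* For an input equation $t\equiv c\pmod p$, derive the founded atom $t-py=c$ in $\mathfrak L$, with a new variable $y$. If $p$ divides $m$, derive $(m/p)t\equiv(m/p)c\pmod m$ instead. The lower bounds follow from (F1), Proposition 1 and Theorem 1. ∎

### A.2 Proof of the Main Theorem

We first construct the instances and state four propositions. We then derive the theorem, and finally prove the propositions.

**The graph.** Cubic expanders (Hoory et al. 2006) provide a constant $0<\delta<1$ and, for each large even $n$, a connected simple cubic graph $H$ on $n$ nodes with this property: deleting at most $\delta n$ nodes leaves a component with more than $n/2$ nodes. Put
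$$t=\lfloor\delta n/9\rfloor,\qquad r=\lceil 2kp^{11}4^{18/\delta}\rceil,$$
and assume $t\ge k$.

Obtain $G=(V,E)$ by replacing each node of $H$ with a *cloud* of $r$ vertices, and each edge with a complete bipartite graph. Orient the edges arbitrarily. Let $Z=\mathbb Z_p^E$, and let $(\partial z)_u$ be the net outflow of $z\in Z$ at vertex $u$. Fix $b\in\mathbb Z_p^V$ with sum 1. The *equation of* $u$ is $(\partial z)_u=b_u$. The phrase "at $Q$" means "on all edges incident with a vertex of $Q$".

**The instances.** Write $(\partial z)_u=e_1+\dots+e_d$, where $d=3r$ and the $e_i$ are signed coordinates of $z$. Put $\Sigma_i=e_1+\dots+e_i$. The *blocks* of $u$ are the following triples of linear forms on $Z$, each with a *target* that depends on a vector $c\in\mathbb Z_p^V$:

- $(\Sigma_{i-1},e_i,-\Sigma_i)$ for $2\le i\le d-2$, with target 0;
- the *last block* $(\Sigma_{d-2},e_{d-1},e_d)$, with target $c_u$.

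A function $g:Z\to C$ *belongs* to a block if it depends only on the three forms of that block. These functions are our constants. The instance $I(c)$ contains $R(g_1,\dots,g_m)$ iff all $g_i$ belong to some common block, and $R(g_1(y),\dots,g_m(y))$ holds for every $y\in Z$ on which the three forms sum to its target.

The group $Z$ permutes the constants by $(z\cdot g)(y)=g(y-z)$. We add a second copy of the constants, permuted in the same way, so that all these permutations are even. We then pad with fixed constants. The added constants occur in no $I(c)$.

Before padding there are at most $6|C|^{p^3}nr^2\le c_1nk^2$ constants, where $c_1$ depends only on $\Gamma$ and $p$. Given $N$, take the largest even $n$ with $c_1nk^2\le N$. If $\varepsilon$ is small enough and $k^3\le\varepsilon N$, then $H$ exists, $t\ge k$, and $n\ge\varepsilon N/k^2$.

**Proposition 2.**

1. *$z\cdot I(c)=I(c+\partial z)$.*
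2. *Whether a given input atom lies in $I(c)$ depends on at most one entry of $c$.*
3. *$I(0)$ is solvable and $I(b)$ is not.*

Let $P$ be as in the theorem, and fix a stable model $X$ of $P$ on $I(0)$. From now on, initial nogoods and settled literals refer to $P$ on $I(b)$.

**Locations.** Each constant is fixed by all $z$ that vanish at one suitable vertex. Hence each atom, variable or body $o$ has a set $\mathit{loc}(o)$ of at most $k$ vertices such that $o$ is fixed by every $z$ vanishing at $\mathit{loc}(o)$. Since $Z$ is abelian, stabilizers are constant on orbits, so we can choose $\mathit{loc}$ constant on orbits. Put $\mathit{loc}(\neg o)=\mathit{loc}(o)$.

A literal $\ell$ *holds at* $z$ if $X$ satisfies $(-z)\cdot\ell$. This depends only on the values of $z$ at $\mathit{loc}(\ell)$.

**Restrictions and positions.** A *restriction* is a pair $(W,\rho)$. The set $W$ contains one vertex of each cloud, so $G[W]$ is a copy of $H$. The other vertices are *dead*. The map $\rho$ assigns values to all edges at dead vertices and satisfies the equations of those vertices.

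Fix a restriction. For $Q\subseteq V$ with $|Q|\le\delta n$, let $\mathit{Big}(Q)$ be the component of $G[W\setminus Q]$ with more than $n/2$ vertices. It shrinks as $Q$ grows.

A *position* is a pair $(Q,z)$ with $|Q|\le\delta n$ such that $z\in Z$ extends $\rho$ and $\partial z=b-\mathbf 1_q$ for some $q\in\mathit{Big}(Q)$, called the *hole*. It *covers* the subsets of $Q$. A position $(Q',z')$ *extends* it if $Q\subseteq Q'$ and $z'$ agrees with $z$ at $Q$. We use three facts.

- A position $(\emptyset,z)$ exists, since on the connected graph $G[W]$ every vector of outflows with sum 0 is attained.
- If $(Q,z)$ is a position and $Q'\subseteq Q$, then $(Q',z)$ is a position.
- A position extends to every $Q'\supseteq Q$ of size at most $\delta n$. Add a unit flow along a path in $\mathit{Big}(Q)$ that moves the hole into $\mathit{Big}(Q')$.

A position *forces* $\ell$ if $\ell$ holds at $z'$ for every extension $(Q',z')$ covering $\mathit{loc}(\ell)$. Forced literals remain forced in extensions.

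**Proposition 3.** *No position with $|Q|\le\delta n-3k$ forces all literals of an initial nogood.*

**Proposition 4.** *Every position with $|Q|\le\delta n-4k$ forces all settled literals.*

**Terms and runs.** A *term* consists of at most $k$ vertices and an assignment to the edges at them that satisfies their equations. Let $F$ be a list of terms, and let $z\in Z$ extend $\rho$. The *run* of $F$ on $z$ starts with $Q_0=\emptyset$. Stage $i$ is as follows.

1. Let $\tau_i$ be the first term of $F$ that does not conflict with $z$ on an edge at a dead vertex or at $Q_{i-1}$. If there is none, stop.
2. Let $S_i$ be the set of vertices of $\tau_i$ in $W\setminus Q_{i-1}$. If it is empty, stop.
3. Obtain $Q_i$ from $Q_{i-1}$ by adding $S_i$ and its neighbors in $W$.

The restriction is *bad* for $F$ if $\sum_i|S_i|\ge t$ in the run on some $z$.

**Proposition 5.** *For every $F$, at most a fraction $2^{-n}$ of the restrictions are bad.*

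*Proof of the Main Theorem.* Suppose $P$ has a refutation on $I(b)$ of length below $2^n$. For each of its nogoods $\Delta$, let $F(\Delta)$ list the terms on $\mathit{loc}(\ell)$ under which $\ell$ fails, for all $\ell\in\Delta$. By Proposition 5, we can fix a restriction that is bad for none of these lists.

Say that a position $(Q,z)$ *secures* $\Delta$ if each term of $F(\Delta)$ conflicts with $z$ at a dead vertex or at $Q$. This is preserved by extensions. We walk backwards through the refutation, keeping a position with $|Q|\le4t$ that secures the current nogood. Initially, $(\emptyset,z)$ secures $\emptyset$.

Suppose the current nogood is $(\Delta_1\setminus\{\ell\})\cup(\Delta_2\setminus\{\bar\ell\})$. Extend the position to cover $\mathit{loc}(\ell)$. By symmetry, assume that $\ell$ now holds. Then the position secures $\Delta_1$.

Carry out the run of $F(\Delta_1)$, extending the position to cover $Q_i$ after each stage $i$. An extension does not alter the stages already performed. As the restriction is not bad, $|Q_i|\le4t$ throughout. So at most $8t+k\le\delta n$ vertices are covered, and the extensions exist.

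The run cannot stop in step 2, because $\tau_i$ would then agree with $z$ on all its edges, although the position secures $\Delta_1$. It therefore stops in step 1, and $(Q_{i-1},z)$ secures $\Delta_1$. We continue with this position and $\Delta_1$.

The walk ends at a nogood $\Delta$ obtained from an initial one by removing settled literals. Let $\ell\in\Delta$, and let $(Q',z')$ be an extension covering $\mathit{loc}(\ell)$. The hole of $z'$ lies outside $Q'$, so the values of $z'$ at $\mathit{loc}(\ell)$ form a term. This term has no conflict with $z$ at dead vertices or at $Q$, so it is not in $F(\Delta)$. Hence $\ell$ holds at $z'$.

Thus the position forces all of $\Delta$. Since $4t\le\delta n-4k$, Proposition 4 shows that it also forces the removed literals. This contradicts Proposition 3. Hence every refutation has length at least $2^n\ge2^{\varepsilon N/k^2}$. ∎

#### Proof of Proposition 2

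Item 1 holds because translation by $z$ adds $(\partial z)_u$ to the sum of the last block of $u$, and adds 0 to the sums of the other blocks.

For item 2, only last blocks depend on $c$. Suppose $g_1,\dots,g_m$ all belong to the last blocks of two different vertices. Then they jointly depend on at most one edge. Every value of that edge is compatible with every target of a last block, so $c$ is irrelevant. Otherwise at most one last block matters.

For item 3, the map $g\mapsto g(0)$ solves $I(0)$. Suppose $\chi$ solves $I(b)$. Take a block $(f_1,f_2,f_3)$, and let $A$ be the set of triples in $\mathbb Z_p^3$ that sum to its target.

For each $\psi\in C^A$, choose a constant $\hat\psi$ of the block that agrees with $\psi(f_1,f_2,f_3)$ wherever the target is met. If $\psi$ is a function $\varphi$ of coordinate $j$ alone, choose $\hat\psi=\varphi\circ f_j$. This is unambiguous, since any two coordinates vary independently on $A$.

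By the definition of $I(b)$, the map $h(\psi)=\chi(\hat\psi)$ is a polymorphism. Its minor along coordinate $j$ is $h_{f_j}$, where $h_f(\varphi)=\chi(\varphi\circ f)$. Put
$$\mathit{val}(f)=\sum_{a\in\mathbb Z_p}a\,\mu_{h_f}(a).$$
Compatibility with minors gives $\mathit{val}(-f)=-\mathit{val}(f)$ and
$$\sum_{j=1}^3\mathit{val}(f_j)=\sum_{a\in A}\mu_h(a)(a_1+a_2+a_3),$$
which is the target of the block. Sum this over all blocks. Every form cancels against its negative, while the targets sum to 1. This is a contradiction. ∎

#### Proof of Propositions 3 and 4

Bodies and theory atoms may mention objects from all over the graph. We first turn the local extensions of a position into one global renaming.

Let $(Q,z)$ be a position with $|Q|\le\delta n-k$. For each set $S$ of at most $k$ vertices, choose an extension $(Q\cup S,z_S)$. The associated *renaming* is
$$\pi(o)=(-z_{\mathit{loc}(o)})\cdot o.$$

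**Lemma 1.** *The renaming permutes the literals and the variables, and commutes with negation. Moreover:*

1. *If $\ell$ is forced, then $X$ satisfies $\pi(\ell)$.*
2. *If $o$ is a body or theory atom with $\mathit{loc}(o)\subseteq Q$, then $\pi$ maps its literals or elements bijectively onto those of $(-z)\cdot o$, preserving weights or labels.*

*Proof.* On each orbit, $\pi$ acts as a single group element, so it is a permutation. It commutes with negation because $\mathit{loc}(\bar\ell)=\mathit{loc}(\ell)$. Item 1 follows from the definition of forcing.

For item 2, every $z_S$ agrees with $z$ at $\mathit{loc}(o)$, so $(-z_S)\cdot o=(-z)\cdot o$. For a body $B$ and $S=\mathit{loc}(\ell)$, this gives
$$w_{(-z)\cdot B}(\pi(\ell))=w_{(-z_S)\cdot B}((-z_S)\cdot\ell)=w_B(\ell).$$
Likewise, $(\lambda,x)$ is an element of $s$ iff $(\lambda,\pi(x))$ is an element of $(-z)\cdot s$. ∎

**Lemma 2.** *Let $Y$ be a subgroup of $Z$, let $f$ be a cyclic operation of arity $p$ on $D$, and let $v$ be a valuation. Repeated pointwise application of $f$ to the translates $y\cdot v$, $y\in Y$, yields a $Y$-invariant valuation $v^*$.*

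*Proof.* Here $(y\cdot v)(x)=v((-y)\cdot x)$. For each generator $y$ of $Y$ in turn, replace $v$ by $f(v,\,y\cdot v,\dots,((p-1)y)\cdot v)$. The result is invariant under $y$, because $py=0$ and $f$ is cyclic. It remains invariant under the earlier generators, because $Y$ is abelian. ∎

*Proof of Proposition 3.* Suppose $(Q,z)$ forces the initial nogood $\Delta$. No case below adds more than $3k$ vertices to $Q$.

**(N1).** Let $a$ be the input atom. Take an extension $(Q',z')$ covering $\mathit{loc}(a)$ and the vertex given by Proposition 2(2). The vectors $\partial z'$ and $b$ agree on that vertex. So $a$ holds at $z'$ iff $a\in I(\partial z')$ iff $a\in I(b)$. Hence the literal in $\Delta$ fails at $z'$.

**(N2), (N3).** Take an extension $(Q',z')$ covering the locations of the at most two literals. Then $X$ satisfies all of $(-z')\cdot\Delta$, which is a nogood of the same kind. This contradicts condition 2 or 3 of stable models.

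**(N4).** Extend the position to $(Q\cup\mathit{loc}(B),z')$, take its renaming $\pi$, and put $B'=(-z')\cdot B$. For the first form of (N4), $X$ falsifies $B'$ but satisfies $\pi(L)$, which reaches the bound of $B'$ by Lemma 1. For the second form, $X$ satisfies $B'$ but falsifies every literal in $\pi(L)$, and the remaining literals do not reach the bound. Both are impossible.

**(N5).** Consider the pairs $(a,z')$ such that $a\in U$, the position $(Q\cup\mathit{loc}(a),z')$ extends $(Q,z)$, and $a$ holds at $z'$. There is one, since $\Delta$ contains an atom of $U$. Choose one for which $a'=(-z')\cdot a$ has least rank in $X$.

Let $B'$ be a body that supports $a'$ as in condition 5. Extend further to $(Q\cup\mathit{loc}(a)\cup\mathit{loc}(B'),z'')$, and let $\pi$ be the renaming of this position. Then $B=z''\cdot B'$ is the body of a rule with head $a$. It holds at $z''$, so $\neg B\notin\Delta$.

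Let $L$ consist of the literals $\ell$ such that $\pi(\ell)$ is a negative literal true in $X$, or an atom of $X$ with smaller rank than $a'$. By Lemma 1(2), $L$ reaches the bound of $B$.

For $\ell\in L$ we have $\bar\ell\notin\Delta$ by Lemma 1(1). We also have $\ell\notin U$, since otherwise $(\ell,z_{\mathit{loc}(\ell)})$ would be a pair of smaller rank. So this rule violates the requirement in (N5).

**(N6).** First let $\mathfrak T$ be $p$-cyclic. Let $Y$ be the group of all $y\in Z$ with $\partial y=0$ that vanish at $Q$ and at all dead vertices. Let $v$ satisfy the theory atoms in $X$, and take $v^*$ from Lemma 2. Define
$$\tilde v(x)=v^*((-z')\cdot x),$$
where $(Q\cup\mathit{loc}(x),z')$ is any extension of $(Q,z)$.

This does not depend on $z'$. Indeed, two choices differ by an element of $Y$ plus a flow along a path between their holes in $\mathit{Big}(Q\cup\mathit{loc}(x))$. That flow vanishes at $\mathit{loc}(x)$ and so fixes $x$, while $v^*$ is $Y$-invariant.

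We claim that $\tilde v$ satisfies each $s\in\Delta$. Take an extension $(Q\cup\mathit{loc}(s),z')$ and put $s'=(-z')\cdot s$. For every $y\in Y$, replacing $z'$ by $z'+y$ gives another extension of $(Q,z)$. As $s$ is forced, $(-y)\cdot s'\in X$ for all $y\in Y$. So every translate $y\cdot v$ satisfies $s'$. Since $[\![s']\!]$ is closed under $f$, so does $v^*$.

Let $\pi$ be the renaming of $(Q\cup\mathit{loc}(s),z')$. By the independence just shown, $\tilde v=v^*\circ\pi$. By Lemma 1(2), the elements of $s$ under $\tilde v$ give the same multiset as those of $s'$ under $v^*$. So $\tilde v$ satisfies $s$. Hence $\Delta$ is satisfiable, a contradiction.

Now let $\mathfrak T=\mathfrak R$. A convex set in finite dimension that is covered by finitely many affine subspaces lies in one of them. So, passing to an unsatisfiable subset, we may assume that $\Delta$ has at most one atom $s_0$ with comparison $\ne$.

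Extend the position to cover $\mathit{loc}(s_0)$, and repeat the argument with $f$ the arithmetic mean. It applies unchanged to the other atoms. The atom $s_0'\in X$ is now fixed by $Y$. Its linear form therefore has the same value under all translates $y\cdot v$, and hence under $v^*$. So $v^*$ satisfies $s_0'$, and $\tilde v$ satisfies $s_0$ as before. ∎

*Proof of Proposition 4.* It suffices to show that the forced literals are closed under the rule defining settled literals. Let $\Delta$ be an initial nogood with $\ell\in\Delta$, and let $\Delta\setminus\{\ell\}$ be forced. If $\bar\ell$ were not forced, then $\ell$ would hold at $z'$ for some extension $(Q\cup\mathit{loc}(\ell),z')$. That position would force all of $\Delta$, contradicting Proposition 3. ∎

#### Proof of Proposition 5

For $m<n$, let $\mathcal R_m$ be the set of pairs defined like restrictions, except that $W$ has $n-m$ vertices, in distinct clouds.

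Since $G$ is connected and $W\ne\emptyset$, the equations of the dead vertices are linearly independent. Compared with $\mathcal R_0$, at most $3m$ more edges are assigned and $m$ more equations must hold. Therefore
$$|\mathcal R_m|\le\binom nm\Big(\frac{p^2}{r}\Big)^m|\mathcal R_0|.\tag{2}$$

Let $(W,\rho)$ be bad, with witness $z$. Cut the run at the first stage $l$ at which $S=S_1\cup\dots\cup S_l$ has size $m\ge t$. Then $m<t+k<n$. Let $\sigma_i$ be the part of $\tau_i$ at $S_i$.

No edge joins $S_i$ to $S_j$ for $i<j$, because $Q_i$ contains all neighbors of $S_i$ in $W$. Moreover, $\sigma_j$ has no conflict with $z$ at dead vertices or at $Q_{j-1}$. Hence the partial assignments
$$\alpha_i=\rho\ \cup\ (z\text{ at }Q_i)\ \cup\ \sigma_{i+1}\cup\dots\cup\sigma_l\qquad(0\le i\le l)$$
are well defined, and $(W\setminus S,\alpha_0)\in\mathcal R_m$.

We encode $(W,\rho)$ by this pair together with, for each vertex of $S$, an index in $[k]$, a bit marking the end of a stage, and nine elements of $\mathbb Z_p$. Suppose $\alpha_{i-1}$ has been recovered. Stage $i$ is decoded as follows.

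1. The term $\tau_i$ is the first one that does not conflict with $\alpha_{i-1}$. Indeed, $\alpha_{i-1}$ contains $\tau_i$, and every earlier term conflicts with $\rho\cup(z\text{ at }Q_{i-1})$.
2. The indices and bits identify $S_i$ among the vertices of $\tau_i$.
3. The neighbors of $S_i$ in $W$ lie in $S_i\cup(W\setminus S)$, so they are now known.
4. The stored values of $z$ overwrite the edges between $S_i$ and these neighbors, and fill in the unassigned edges at these neighbors, in a fixed order. At most $9|S_i|$ edges are concerned, because $G[W]$ is cubic.

All other edges at $Q_i$ already carry their value under $z$. This includes those assigned by some $\sigma_j$ with $j>i$, since $Q_i\subseteq Q_{j-1}$. So we have recovered $\alpha_i$.

After $l$ stages we know $S$, and hence $W$ and $\rho$. The encoding is therefore injective. By (2), the choice of $r$, and $t\ge\delta n/18$, the fraction of bad restrictions is at most
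$$\sum_{m\ge t}\binom nm\Big(\frac{2kp^{11}}{r}\Big)^m\le 2^n\cdot4^{-18t/\delta}\le2^{-n}.\qquad∎$$
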